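# Online Markov Decoding with a Fixed Model: Polynomial Lower Bounds and Every Latency Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergodic Markov chain models can be decoded with latency $L$ at competitive ratio $1+O(1/L)$, and this order is optimal in the worst case over models. We determine how much faster the ratio can approach one when the model is fixed and only the observations are adversarial. For every real $\theta\ge2$, we construct a hidden Markov model with at most four states whose optimal ratio, deterministic or randomized, is $1+\Theta(L^{-\theta})$. We also rule out superpolynomial rates. Every homogeneous ergodic model over a finite alphabet either can be decoded exactly with finite latency, or has ratio at least $1+L^{-C}$ for some $C$ and infinitely many $L$. For hidden Markov models with anchor symbols the answer is sharp: when the reward differences span at most $r$ dimensions over the rationals, the possible finite exponents are exactly the numbers in $[1,r]$.

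## 1 Introduction

A Markov model for speech, text or genome data is usually trained once and then applied to many sequences. Given observations $w=(w_1,\dots,w_T)$, decoding asks for a path
$$y^*\in\arg\max_y\ \sum_{t=1}^T R(y_t\mid y_{t-n},\dots,y_{t-1};\,w_t).$$
In a hidden Markov model (HMM), the reward $R$ is a transition log-probability plus an emission log-probability, shifted to be positive. The Viterbi algorithm solves this problem, but it may need all of $w$ to fix its first label. A decoder with *latency* $L$ must output $y_t$ after seeing $w_1,\dots,w_{t+L}$. Its competitive ratio is the worst-case quotient of the optimal reward and its own.

Garg and Pichkhadze [1], extending the first order results of Jayram et al. [2], achieved ratio $1+O(1/L)$ and proved lower bounds of the same order. Their lower bounds are stated for time-varying rewards. The randomized one uses only finitely many reward tables, so it also shows that *some* fixed model has rate $1/L$. This leaves open which other rates a fixed model can have. One might hope for exponential convergence, which holds for online strongly convex optimization with a prediction window [3].

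Several lines of work bear on the question. Online choice of a path has been studied for weighted automata [4, 5], with an emphasis on deciding whether zero or bounded regret is possible. In regular games, bounded lookahead suffices whenever any finite lookahead does [6]. In the max-plus algebra, rational entries give finiteness properties [7], while Mairesse [8, Example 7.2] showed that real matrix products can forget their initial condition without ever reaching rank one. Šrámek et al. [9] described two-state Viterbi decoding as a walk between barriers and analyzed it on random inputs. To our knowledge, earlier work gives neither a lower bound valid for every fixed model nor a fixed model with a positive optimal rate other than $1/L$.

### Our contributions

We show that the rate $1/L$ can be improved to any higher power of $1/L$ on suitable fully connected first order HMMs. Conversely, we show that no model, of any order and with arbitrary real parameters, has a rate faster than every power unless finite latency decodes it exactly. For HMMs with anchors we identify the largest possible exponent as the rational rank of the rewards. All our upper bounds are deterministic, and all our lower bounds allow randomization.

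We borrow three tools. The decoder is the classical truncated Viterbi algorithm [10]. The fast examples use interval translation maps [11], renormalized in the manner of Bruin and Troubetzkoy [12] and Bruin [13]. One step of the lower bound adapts the block games of [6]. The main new argument shows that a very accurate decoder expresses every near tie between paths through tiny integer combinations of rewards with small coefficients. Cramer's rule limits how tiny these can be.

## 2 Overview of our results

**Models.** We treat the last $n$ labels as a single state. A *model* then has a finite state set $S$, a start state $s$, a finite alphabet, and a reward matrix $M_a$ for each symbol $a$. Forbidden transitions have reward $-\infty$ and do not depend on $a$. All other rewards are positive.

For a word $v$, let $M_v(i,j)$ be the largest reward of a path that starts at $i$, reads $v$, and ends at $j$. Put
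$$B_v(i)=\max_jM_v(i,j),\qquad OPT(v)=B_v(s).$$
We assume ergodicity in the following form: there are $D$ and a nonempty $S_\infty\subseteq S$ such that, for $|v|\ge D$, the entry $M_v(i,j)$ is finite exactly when $j\in S_\infty$. This covers irreducible aperiodic chains of any order, including their dummy start states.

**Performance.** The *deficit* of a path on $w$ is $OPT(w)$ minus its reward. A decoder learns $T$ only when $t+L>T$. Writing $ON$ for its reward, define
$$\rho(L)=\inf\ \sup_w\frac{OPT(w)}{\mathbb E\,ON(w)},\qquad g(L)=\inf\ \sup_w\frac{OPT(w)-\mathbb E\,ON(w)}{|w|},$$
where the infima range over randomized decoders of latency $L$. Both functions are nonincreasing.

All implied constants may depend on the model. Since $ON(w)=\Theta(|w|)$, we have $\rho(L)-1=\Theta(g(L))$. Adding a constant to the finite entries of one $M_a$ leaves $g$ unchanged, so positivity plays no role in the proofs.

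A model is *exact* if some deterministic decoder of finite latency always returns an optimal path. Its *latency exponent* is
$$\sup\{\theta:\ \rho(L)=1+O(L^{-\theta})\}.$$

**Rank and anchors.** Let $\Gamma\subset\mathbb R$ be the additive group generated by the differences between finite entries of the same $M_a$. The *rank* $r$ of the model is the dimension of the rational span of $\Gamma$. Rewards stored in fixed-point form have rank at most one. An HMM with rational probabilities has rank at most the number of primes that occur in them.

An *anchored HMM* is a first order HMM with state set $K$ and positive probabilities, so that $M_a(i,j)=A(i,j)+E(j,a)$, in which each $k\in K$ has a symbol $a_k$ satisfying
$$E(k,a_k)-E(j,a_k)\ \ge\ 2(\max A-\min A)\qquad(j\ne k).$$
The row $A(s,\cdot)$ holds the initial log-probabilities. This is a soft version of the anchor condition in [14].

**Table 1: Summary of our results on $\rho(L)-1$ for models that are not exact.**

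| Models | Lower bound for each model | Rates attained |
|---|---|---|
| Rank one | $\Omega(1/L)$ for all $L$ | $O(1/L)$, by [1] |
| Anchored HMMs of rank at most $r$ | $\Omega(L^{-r})$ infinitely often | every exponent in $[1,r]$ |
| All models | $L^{-(2r+3)r\lvert S\rvert}$ infinitely often | $\Theta(L^{-\theta})$ for every $\theta\ge2$ |

Section 3 analyzes the decoder. Sections 4 and 5 construct the examples, and Section 6 gives the lower bounds. The main text has proof sketches, and the supplementary material has the complete proofs.

## 3 Truncated Viterbi

The decoder computes a best path from its current state over the next $2\ell$ symbols, follows the first $\ell$ steps, and repeats. When fewer than $2\ell$ symbols remain, it finishes optimally. Its loss depends on how strongly the two ends of a block interact. For a fully connected first order model, put
$$\delta(\ell)=\max_{|v|=\ell}\ \max_{i,j,k,l\in K}\ \big[M_v(i,k)+M_v(j,l)-M_v(i,l)-M_v(j,k)\big].$$

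**Theorem 1.** *Truncated Viterbi has latency at most $2\ell$ and deficit at most $T\delta(\ell)/\ell$. Hence $g(2\ell)\le\delta(\ell)/\ell$.*

*Proof (Sketch).* Symbols more than $\ell$ steps ahead change the relative value of two states by at most $\delta(\ell)$. The decoder incurs this error once per block. ∎

The function $\delta$ is bounded, so the exponent is at least one. We now look for models in which $\delta$ tends to zero.

## 4 Two-State Models

Take states $\{0,1\}$ with $s=0$, and let a change of state cost $c/2$ relative to staying. Besides two anchors there are two symbols, $a$ and $b$. Their log-likelihood ratios in favor of state 1 are $\alpha$ and $-\beta$, where $\alpha,\beta,c>0$.

The *irrationality exponent* of an irrational $x$ is the supremum of those $\mu$ for which $|x-p/q|<q^{-\mu}$ has infinitely many rational solutions. It takes every value in $[2,\infty]$.

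**Theorem 2.**

1. *If $\alpha+\beta<c$, then $\rho(L)=1+\Theta(1/L)$.*
2. *If $\alpha+\beta>c$ and $\alpha/\beta$ is irrational, the model is exact.*
3. *If $\alpha+\beta=c$ and $\alpha/c$ is irrational with irrationality exponent $\mu$, the model is not exact and its latency exponent is $\mu/(\mu-1)$, read as $1$ when $\mu=\infty$. If $\alpha/c$ has bounded partial quotients, then $\rho(L)=1+\Theta(L^{-2})$.*

*Proof (Sketch).* The difference of the two Viterbi scores moves by $\alpha$ or $-\beta$, and the survivor paths merge when it leaves an interval of length $c$. In the third case, staying inside forces it to follow a circle rotation. The loss per block is then governed by the gaps in an orbit of that rotation. ∎

For example, let the chain keep its state with probability $6/7$ and emit symbols as follows.

| | $a$ | $b$ | $a_0$ | $a_1$ |
|---|---|---|---|---|
| State 0 | 0.08 | 0.27 | 0.64 | 0.01 |
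| State 1 | 0.32 | 0.03 | 0.01 | 0.64 |

Here $c=\log36$, $\alpha=\log4$ and $\beta=\log9$, so $\alpha/c=1/(1+\log_23)$. The latency exponent is therefore $\mu/(\mu-1)$, where $\mu$ is the irrationality exponent of $\log_23$. Baker's theory shows that this $\mu$ is finite (see [15]). Thus this HMM admits a polynomial improvement over $1/L$, and computing its latency exponent is equivalent to computing $\mu$.

## 5 Four-State Models

A rotation cannot give an exponent above two, since $L$ points leave a gap of length at least $1/L$ in the unit circle. To go further, we use maps that are not invertible.

**Theorem 3.** *Let $r\ge3$ be an integer. For each real $\theta\in(2,r)$, there is an anchored HMM with four states, $r+4$ symbols and rank at most $r$ for which*
$$\rho(L)=1+\Theta(L^{-\theta}).$$
*There is also such an HMM that is not exact and has $\rho(L)\le1+L^{-r+o(1)}$.*

*Proof (Sketch).* We encode a piecewise translation with $r$ pieces that induces a map of the same form on a subinterval. One choice of parameters shrinks the interval by about $\kappa^{r-1}$ and lengthens return times by about $\kappa$. Another changes both by about $\kappa$. Interleaving the two choices gives every intermediate rate. ∎

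## 6 Lower Bounds

Our first lower bound needs no anchors and no arithmetic assumption on the rewards.

**Theorem 4.** *If a model of rank $r$ is not exact, then*
$$\rho(L)\ \ge\ 1+L^{-(2r+3)r|S|}\qquad\text{for infinitely many }L.$$
*If moreover $r=1$, then $\rho(L)=1+\Omega(1/L)$ for all $L\ge1$.*

*Proof (Sketch).* If positive deficits are bounded away from zero, a game on finitely many classes of blocks gives the bound $\Omega(1/L)$. Otherwise some fixed $\xi\neq0$ lies in the rational span of the deficits below $\varepsilon$, for every $\varepsilon>0$. An accurate decoder lets us shorten inputs while barely increasing deficits. It follows that $\xi$ is a combination of tiny deficits on short inputs. By Cramer's rule, the coefficients are too small for such a combination to equal $\xi$. ∎

With anchors, the argument can be carried out in windows of length $O(L)$, which gives the sharp exponent.

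**Theorem 5.** *If an anchored HMM of rank $r$ is not exact, then $\limsup_{L\to\infty}L^r(\rho(L)-1)>0$.*

**Corollary 6.** *For each integer $r\ge1$, the latency exponents of the anchored HMMs of rank at most $r$ that are not exact form precisely the interval $[1,r]$.*

*Proof.* Theorems 1 and 5 confine the exponent to $[1,r]$. In Theorem 2, give the anchors log-likelihood ratios $\pm c$. Then $\alpha=\beta=c/4$ has rank one and exponent one, and the third case gives every exponent in $(1,2]$ at rank two. Theorem 3 supplies $(2,r]$. ∎

The words "infinitely many $L$" cannot be replaced by "all large $L$". Appendix B gives a model of rank two that is not exact but has exponentially small loss along a sparse sequence of latencies. For exponents in $(1,2)$, our examples meet their rate only along a subsequence. We do not know whether the bound $r$ holds without anchors.

# Supplementary Material

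We begin with the tools shared by both families of examples. We then treat two states, four states, and general models in turn.

## A Truncation, anchors and gates

**Proof of Theorem 1.** Suppose the decoder is at $i$ and the remaining input is $uvz$, with $|u|=|v|=\ell$. It moves to a state $j$ maximizing $M_u(i,j)+B_v(j)$.

For any state $j'$, choose $k,l$ with $B_{vz}(j')=M_v(j',k)+B_z(k)$ and $B_v(j)=M_v(j,l)$. Then
$$B_{vz}(j)+B_v(j')\ \ge\ M_v(j,k)+B_z(k)+M_v(j',l)\ \ge\ B_{vz}(j')+B_v(j)-\delta(\ell).$$
Combining this with the choice of $j$ and maximizing over $j'$ gives
$$M_u(i,j)+B_{vz}(j)\ge B_{uvz}(i)-\delta(\ell).$$
These inequalities telescope over at most $T/\ell$ blocks, and the final part loses nothing. ∎

In an anchored HMM, changing a path's state to $k$ at an occurrence of $a_k$ never lowers its reward, since at most two transitions change. So if an anchor occurs in $v$ before the last position, $M_v(i,k)$ is a function of $i$ plus a function of $k$. Such words contribute zero to $\delta$.

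**Lemma 1.** *In an anchored HMM, let $i\in K\cup\{s\}$, let $u$ be nonempty, and let $|v|>L$. There is $j\in K$ such that, for all $k\in K$,*
$$0\le M_{uv}(i,k)-M_u(i,j)-M_v(j,k)\le|K|\,g(L)\,(|uv|+1).$$

*Proof.* Let $v^k$ be $v$ with its last symbol replaced by $a_k$. This replacement does not change the middle expression. Take a decoder whose expected deficit per symbol is always at most $g'$, where $g'>g(L)$. Run it on $a_iuv^k$, omitting $a_i$ if $i=s$.

The distribution of its state at the end of $u$ does not depend on $k$. Choose a value $j$ of probability at least $1/|K|$. Any path through $j$ can be moved to $i$ and $k$ at the anchor positions without loss, so its deficit is at least the middle expression. This proves the bound with $g'$. Since $K$ is finite, one $j$ works along a sequence $g'\downarrow g(L)$. ∎

**Gates.** A finite $2\times2$ reward matrix $N$ updates the score of state 1 minus the score of state 0 by
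$$x\mapsto\max(N_{01},x+N_{11})-\max(N_{00},x+N_{10}).$$
Put $l=N_{01}-N_{11}$ and $h=N_{00}-N_{10}$. This map is nondecreasing exactly when $l\le h$. In that case it clips $x$ to $[l,h]$ and then adds $N_{11}-N_{00}$. We call $N$ a *gate* with *window* $[l,h]$ and *shift* $N_{11}-N_{00}$. Its largest cross difference, in the sense of $\delta$, is $h-l$.

Max-plus products correspond to compositions, so a product $N_v$ of gates is a gate. A point is interior to its window exactly when its successive translates are interior to the successive windows.

Suppose $x=N_u(0,1)-N_u(0,0)$, which is the image of $-\infty$ under $N_u$, and let $N_v$ have window $[l,h]$. Passing through state 1 at the cut loses at least $h-x$ if the final state is 0. Passing through state 0 loses at least $x-l$ if the final state is 1. Thus
$$\min_j\max_k\big[N_{uv}(0,k)-N_u(0,j)-N_v(j,k)\big]\ \ge\ \min(h-x,\ x-l).\tag{1}$$

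**Normalization.** We specify our HMMs by unnormalized $A$ and $E$. The rows of $(e^{A(i,j)})$ will have equal sums, so one constant normalizes them. We take anchors with $E(j,a_k)=-Q\,\mathbf 1[j\ne k]$, where $Q>0$.

To normalize the emissions, we need weights $t_a>0$ with $\sum_at_ae^{E(j,a)}=1$ for every $j$. If the other symbols have weight zero, this is a nonsingular system in the anchor weights with a positive solution. The solution stays positive when the other weights are small and positive. These adjustments change neither $g$ nor $\Gamma$.

## B Two-state models

**Proof of Theorem 2.** Each $M_a$ is a gate with window $[-c/2,c/2]$, whose shift is the log-likelihood ratio of its symbol. Translate coordinates so that this window is $[0,c]$. The walk then starts at 0. By Lemma 1 and (1), if the walk is at $x$ after $u$ and the window of $v$ contains $[x-m,x+m]$, then
$$g(|v|-1)\ \ge\ \frac{m}{2(|uv|+1)}.\tag{2}$$

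*Case 1.* Let $m=(c-\alpha-\beta)/2$. Play $a$ when $x<m+\beta$, and $b$ otherwise. After a fixed word $u$, the walk enters $[m,c-m)$ and stays there. Taking the next $L+1$ symbols as $v$ in (2) gives $g(L)=\Omega(1/L)$. Theorem 1 gives the upper bound.

*Case 2.* Modulo $\alpha+\beta$, both shifts equal $\alpha$. Every orbit of this irrational rotation enters the arc $(c,\alpha+\beta)$ within a bounded number of steps. So no long walk stays in $(0,c)$, and $\delta(\ell)=0$ for large $\ell$. Theorem 1 shows that the model is exact.

*Case 3.* Scale the rewards so that $c=1$. Let $p/q$ be a convergent of $\alpha$, and let $q'$ be the next denominator. We use the standard facts
$$\frac1{2qq'}<\Big|\alpha-\frac pq\Big|<\frac1{qq'},\qquad \mu-1=\limsup\frac{\log q'}{\log q}.$$

Both shifts equal $\alpha$ modulo 1. Hence the interior of the window of a word of length $\ell$ avoids
$$P_\ell=\{-t\alpha\bmod1:\ 0\le t<\ell\}.$$
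For $\ell\ge q$, each multiple of $1/q$ is within $1/q$ of $P_\ell$, so $\delta(\ell)\le3/q$. Choosing $q\le\ell<q'$ gives $\delta(\ell)\le\ell^{-1/(\mu-1)+o(1)}$. By Theorem 1, the exponent is at least $\mu/(\mu-1)$.

For the converse, let $q'\ge4$ and $\ell=\lceil q'/4\rceil$. Every point of $P_\ell$ is within $1/(4q)$ of a multiple of $1/q$. Let $t$ be the integer nearest to $1/(2q|\alpha-p/q|)$, so that $1\le t\le q'$. Then $x=t\alpha\bmod1$ is within $1/(8q)$ of an odd multiple of $1/(2q)$. Its circular distance from $P_\ell$ is therefore at least $1/(8q)$.

Starting at 0, play $a$ when the walk is below $\beta$, and $b$ otherwise. The walk follows the rotation. Let $u$ be the first $t$ symbols and $v$ the next $\ell$. Then (2) applies with $m=1/(8q)$ and gives
$$g(\ell-1)=\Omega\big(1/(qq')\big).$$
So $g$ never vanishes, and the exponent is at most $\mu/(\mu-1)$. With bounded partial quotients we have $q'=O(q)$, and the two bounds together with monotonicity give $g(L)=\Theta(L^{-2})$. ∎

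**Sparse latencies with very small loss.** In Case 3, take $c=1$ and anchors with shifts $\pm1$. Consider the nearby model with $\alpha,\beta$ replaced by $p/q$ and $1-p/q$.

In the original coordinates, all its window endpoints and all its differences $M_a(i,1)-M_a(i,0)$ lie in $\frac12+\frac1q\mathbb Z$. The window of a word of length $q$ has no point of this lattice in its interior. Thus, from any current state and with latency $q$, one choice of next state is optimal for all continuations.

This gives an exact decoder for the nearby model. The two models' rewards differ by at most $1/(qq')$ per step, so the original model has $g(q)\le2/(qq')$. Choosing $\alpha$ with $q'\ge2^q$ infinitely often proves the claim made in Section 6.

## C Four-state models

We first turn any finite family of gates $N_a$ into an anchored HMM. Let $\omega(\ell)$ be the largest window length of a product of $\ell$ of these gates. Let $P>0$ bound the differences between entries of the same $N_a$. Use states $k=(k_1,k_2)\in\{0,1\}^2$, start at $(0,0)$, and put
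$$A(j,k)=-P\,\mathbf 1[j_2\ne k_1],\qquad E(k,a)=N_a(k_1,k_2).$$
Add four anchors with $Q=2P$.

**Lemma 2.** *This HMM has $\delta(\ell+1)\le\omega(\ell)$. For nonempty anchor-free words $u,v$, and $x,l,h$ as in (1),*
$$g(|v|)\ \ge\ \frac{\min(h-x,\ x-l)}{4(|uv|+2)}.$$

*Proof.* A penalized transition into a state that reads a non-anchor symbol can be repaired by changing that state's first coordinate. This gains $P$ and loses at most $P$. A penalized last transition can instead be repaired by changing the preceding state's second coordinate. Hence, for any symbol $b$,
$$M_{vb}(j,k)=N_v(j_2,k_1)+E(k,b),\qquad M_u(j,k)\le N_u(j_2,k_2).$$
The identity gives the bound on $\delta$, because words with an earlier anchor contribute zero. For the second claim, apply Lemma 1 to $s$, $u$ and $vb$, substitute these relations, and use (1). ∎

**The maps.** Let $d=r-1$. Given $\lambda_0>\dots>\lambda_d>0$, define $f_\lambda$ on $[0,\lambda_0)$ by
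$$f_\lambda(x)=\begin{cases}x+\lambda_0-\lambda_d,&x\in I_0=[0,\lambda_d),\\ x-\lambda_j,&x\in I_j=[\lambda_j,\lambda_{j-1}),\quad1\le j\le d.\end{cases}$$

**Lemma 3.** *Given $\lambda'_0>\dots>\lambda'_d>0$ and integers $\kappa_1,\dots,\kappa_d\ge3$, define*
$$\lambda_d=\lambda'_0,\qquad\lambda_{j-1}=\kappa_j\lambda_j+\lambda'_{j-1}-\lambda'_j.\tag{3}$$
*On its piece $I'_j$, the map $f_{\lambda'}$ is an iterate of $f_\lambda$ with itinerary*
$$0\,1^{\kappa_1-1}\cdots(j-1)^{\kappa_{j-1}-1}j^{\kappa_j}\quad(j\ge1),\qquad 0\,1^{\kappa_1-1}\cdots d^{\kappa_d-1}\quad(j=0).$$

*Proof.* The first step sends $x\in[0,\lambda'_0)$ to $x+\lambda_0-\lambda'_0$. Suppose inductively that $x<\lambda'_{j-1}$ and that the orbit has reached
$$x+\lambda_{j-1}-\lambda'_{j-1}=\kappa_j\lambda_j+(x-\lambda'_j).$$
This point is below $\lambda_{j-1}$, and $|x-\lambda'_j|<\lambda'_0\le\lambda_j$.

If $x\ge\lambda'_j$, then $\kappa_j$ steps in $I_j$ lead to $x-\lambda'_j=f_{\lambda'}(x)$. Otherwise $\kappa_j-1$ steps in $I_j$ lead to $x+\lambda_j-\lambda'_j$. This continues the induction if $j<d$, and equals $f_{\lambda'}(x)$ if $j=d$. ∎

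**Proof of Theorem 3.** Let $\gamma$ and $\gamma'$ be the vectors of piece lengths in Lemma 3. Relation (3) reads
$$\gamma_0=\sum_i\gamma'_i,\qquad\gamma_j=(\kappa_j-1)\Big(\gamma_0+\sum_{i>j}\gamma_i\Big)+\gamma'_j.$$
Thus $\gamma=G_\kappa\gamma'$ for a matrix $G_\kappa$ with positive entries. Also $\kappa_j<\lambda_{j-1}/\lambda_j<\kappa_j+1$.

For any sequence of vectors $\kappa^0,\kappa^1,\dots$, there are parameters $\lambda^0,\lambda^1,\dots$ with $\lambda^0_0=1$ that are successively related by (3). To obtain them, start from an arbitrary vector at level $N$, work down to level 0, normalize, and take a diagonal limit as $N\to\infty$. The ratio bounds keep each limit nonzero, and positivity of $G_\kappa$ then makes all piece lengths positive.

Write $f=f_{\lambda^0}$. For its piece with index $a$, endpoints $l,h$ and shift $\sigma$, use the gate
$$N_a=\begin{pmatrix}0&l+\sigma\\-h&\sigma\end{pmatrix}.$$
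Apply Lemma 2 with $P=2$. The HMM has $r+4$ symbols. Its unnormalized rewards are integer combinations of $\lambda^0_0,\dots,\lambda^0_d$, so its rank is at most $r$.

*Scales.* Let $e_n=\lambda^n_0$. Let $W^n_a$ be the itinerary under $f$ that realizes piece $a$ of $f_{\lambda^n}$. Put $T_n=\max_a|W^n_a|$ and $\bar\kappa_n=\max_j\kappa^n_j$. Then
$$\prod_j\kappa^n_j\le\frac{e_n}{e_{n+1}}\le\prod_j(\kappa^n_j+1),\qquad T_{n+1}\le(d\bar\kappa_n+1)T_n,$$
$$|W^{n+1}_1|\ge\kappa^n_1|W^n_1|,\qquad\min_a|W^{n+2}_a|\ge T_n.$$
The last inequality holds because every itinerary in Lemma 3 contains 0, and the itinerary of 0 contains every symbol.

*Upper bound.* Any point of $[0,e_m)$ enters $[0,e_{m+1})$ within $d\bar\kappa_m$ steps of $f_{\lambda^m}$. So every orbit of $f$ enters $[0,e_n)$ within
$$\tau_n=\sum_{m<n}d\bar\kappa_mT_m$$
steps. Let $x'<x$ be interior to the window of a word of length at least $\tau_n$. Their orbits keep the same distance along that word. When the orbit of $x$ enters $[0,e_n)$, the orbit of $x'$ is still nonnegative, so $x-x'<e_n$. Therefore
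$$\omega(\ell)\le e_n\qquad(\ell\ge\tau_n).\tag{4}$$

*Lower bound.* Take $u=W^n_0$ and $v=W^n_1$. The first gate clips $-\infty$ to 0, so
$$x=f^{|u|}(0)=\lambda^n_0-\lambda^n_d.$$
The window of $v$ contains $[\lambda^n_1,\lambda^n_0]$. Since $\lambda^n_0>3\lambda^n_1$, the point $x$ lies in this interval at distance at least $\lambda^n_d=e_{n+1}$ from both ends. Lemma 2 gives
$$g(|W^n_1|)\ \ge\ \frac{e_{n+1}}{16\,T_n}.\tag{5}$$
In particular, the model is not exact.

*Choice of the sequence.* Let $\eta=\theta-1\in(1,d)$. Choose an integer $\kappa\ge3$ so large that
$$\kappa^d>(d\kappa+1)^\eta,\qquad(\kappa+1)4^{d-1}<\kappa^\eta.$$
Call $(\kappa,\dots,\kappa)$ *fast* and $(\kappa,3,\dots,3)$ *slow*. Uniformly over all sequences of these two vectors, the inequalities above give
$$e_{n+1}\asymp e_n,\qquad|W^n_1|\asymp T_n\asymp T_{n+1},\qquad\tau_n=O(T_n).$$

The number $e_n$ depends on later choices, so we steer by a proxy. Let $X_n$ be the sum of the entries of $G_{\kappa^0}\cdots G_{\kappa^{n-1}}$. The piece lengths at any level are within a constant factor of one another, since their vector is an image under one of two positive matrices. Hence $X_ne_n\asymp e_0=1$.

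The quantity $Z_n=\log X_n-\eta\log T_n$ depends only on earlier choices. Choose $\kappa^n$ fast if $Z_n\le0$, and slow otherwise. Each step changes $Z_n$ by $O(1)$. By the choice of $\kappa$, a run of fast steps of any length lowers it by at most $O(1)$, and a run of slow steps of any length raises it by at most $O(1)$. Thus $Z_n$ is bounded, and $e_n\asymp T_n^{-\eta}$.

Now (4), Lemma 2 and Theorem 1 give $g(L)=O(L^{-1-\eta})$. Inequality (5) and monotonicity give the matching lower bound for all $L$.

*The endpoint.* Take $\kappa^n=(n+3,\dots,n+3)$ and put $\Pi_n=\prod_{m<n}(d(m+3)+1)$. Then $T_n\le\Pi_n$ and $\tau_n\le\Pi_n$, while
$$e_n\le\prod_{m<n}(m+3)^{-d}=\Pi_{n+1}^{-d+o(1)}.$$
So (4) gives $\omega(\ell)\le\ell^{-d+o(1)}$, and $g(L)\le L^{-r+o(1)}$. ∎

## D Lower bounds for separated models

Call a model *separated* if there is $\zeta>0$ such that every positive deficit, on every input, is at least $\zeta$. Deficits belong to $\Gamma$, so every model of rank at most one is separated. A model of rank zero is exact, since all its paths tie.

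**Lemma 4.** *A separated model is either exact or has $g(L)=\Omega(1/L)$ for all $L\ge1$.*

*Proof.* For $|v|\ge2D$, normalize $M_v$ by subtracting its largest entry. The finite entries are then uniformly bounded, because the first and last $D$ steps of a best path can be rerouted to any start and any end in $S_\infty$. Partition these normalized matrices into finitely many cells of diameter less than $\zeta/2$ in the maximum norm.

Given blocks $v_1,\dots,v_{m+1}$, a word $z$ and states $j_1,\dots,j_m$, consider the least deficit on $v_1\cdots v_{m+1}z$ of a path that is at $j_i$ after each $v_i$, $i\le m$. This number is zero, at least $\zeta$, or infinite. Replacing one block by another from the same cell preserves finiteness and changes a finite value by less than $\zeta$. So whether it is zero depends only on the cells, the states and $z$.

For a set $\mathcal C$ of cells, consider the following game. The adversary names $C_1\in\mathcal C$. In round $m\ge1$, it names $C_{m+1}\in\mathcal C$, and the player answers with $j_m$. The player loses if the least deficit above is nonzero for some $z$. For $L\ge2D$, let $\mathcal C_L$ be the set of cells represented by words of length $L$.

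Suppose that, for some $L$, the player can survive any prescribed number of rounds on $\mathcal C_L$. By König's lemma, one strategy survives forever. With latency $2L$, a decoder sees $v_m$ and $v_{m+1}$ when it begins $v_m$, so it can follow a best path to the prescribed $j_m$. When two full blocks no longer remain, it finishes optimally. This decoder is exact.

Otherwise, for each $\mathcal C_L$ there is a number of rounds that no strategy is sure to survive. There are only finitely many sets of cells, so a single bound $N$ serves for all $L$. Fix a witness $z$ for each of the finitely many losing histories of at most $N$ rounds. Given $L$, represent each cell of $\mathcal C_L$ by one word of length $L$.

We obtain $O(1)$ inputs, each of length $O(L)$. A deterministic decoder of latency $L$ chooses its state after $v_m$ from $v_1,\dots,v_{m+1}$ alone, so it defines a strategy. It therefore has deficit at least $\zeta$ on one of these inputs. By averaging, every randomized decoder has expected deficit $\Omega(1)$ on one of them. This proves the bound for $L\ge2D$, and monotonicity covers smaller $L$. ∎

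## E Lower bounds in the presence of near ties

By Lemma 4, it remains to prove Theorems 4 and 5 for models that are not separated. We assume this from now on, so $r\ge2$.

Fix a basis of $\Gamma\cong\mathbb Z^r$. The *height* of an element is its largest coefficient in absolute value. The rewards of two paths reading the same word of length $T$ differ by an element of height $O(T)$. Let $V(H,\eta)$ be the rational span of the elements of $\Gamma$ with height at most $H$ and absolute value at most $\eta$.

**Lemma 5.** *There is $c_0>0$ with the following property. If $H\ge1$, $\varepsilon>0$, and all deficits at most $\varepsilon$ lie in $V(H,\eta)$, then $\eta\ge c_0H^{1-r}$.*

*Proof.* The rational spans of the deficits at most $\varepsilon$ are nonzero and decrease as $\varepsilon\downarrow0$. They lie in a space of finite dimension, so they contain a common $\xi\ne0$.

Write $\xi=\sum_{i=1}^mt_ix_i$, where the $x_i$ are linearly independent elements of height at most $H$ and absolute value at most $\eta$. Then $m\le r$. The coordinate matrix of the $x_i$ has a nonsingular $m\times m$ submatrix, whose determinant is a nonzero integer. Cramer's rule gives $|t_i|=O(H^{r-1})$, with a constant depending only on $\xi$ and $r$. Thus $|\xi|=O(\eta H^{r-1})$. ∎

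We treat anchored models first, since their proof is more direct.

**Proof of Theorem 5.** Suppose $g(L)=o(L^{-r})$. Fix a large $L$ and an input $w$, and let $F_t(k)=M_{w_1\cdots w_t}(s,k)$.

*Local approximation.* For $t>L$, factor
$$w_1\cdots w_t=u_m\cdots u_0v,$$
where $|v|=L$, $|u_i|=2^iL$ for $i<m$, and $1\le|u_m|\le2^mL$. Exactly $2^iL$ symbols follow $u_i$.

Apply Lemma 1 to $u_m$, starting at $s$. Then apply it to $u_{m-1}$, starting at the state just obtained, and so on. We end with a state $j$ such that, for $q_t=M_v(j,\cdot)$, the coordinates of $X_t=F_t-q_t$ differ from one another by at most
$$\eta_L=\sum_{i\ge0}|K|\,g(2^iL-1)\,(2^{i+1}L+1)=o(L^{1-r}).$$
The estimate uses $r\ge2$. For $t\le L$, put $q_t=F_t$ and $X_t=0$, with $s$ as the only state at time 0. In all cases, the differences between coordinates of $q_t$ have height $O(L)$.

*Slacks.* For a transition $e=(i,k)$ at step $t+1$, define
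$$\sigma(e)=F_{t+1}(k)-F_t(i)-M_{w_{t+1}}(i,k)\ge0.$$
Define $\hat\sigma(e)$ in the same way with $q$ in place of $F$. Then
$$\sigma(e)-\hat\sigma(e)=X_{t+1}(k)-X_t(i).\tag{6}$$

Let $\varepsilon=L^{-r}$. If two transitions $e,e'$ at the same step have slack at most $\varepsilon$, then $\hat\sigma(e)-\hat\sigma(e')$ has height $O(L)$ and absolute value at most $\varepsilon+2\eta_L$. For a suitable constant $c_1$, it therefore lies in
$$V=V(c_1L,\ \varepsilon+2\eta_L).$$

Every state has an incoming transition of slack zero. Applying (6) to these transitions shows, by induction on $t$, that all coordinates of $X_t$ are congruent modulo $V$. Comparing any transition of slack at most $\varepsilon$ with one of slack zero then shows that its slack lies in $V$.

*Conclusion.* The deficit of a path $y$ is the sum of its slacks and $\max_kF_T(k)-F_T(y_T)$. If the deficit is at most $\varepsilon$, so is each of these nonnegative terms. The slacks lie in $V$. The last term is congruent modulo $V$ to a difference of coordinates of $q_T$ of absolute value at most $\varepsilon+\eta_L$, so it lies in $V$ too.

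The space $V$ does not depend on $w$. Lemma 5 gives $L^{-r}+2\eta_L\ge c_0(c_1L)^{1-r}$, which is false for large $L$. ∎

**Proof of Theorem 4.** Let $C=(2r+3)r|S|$. It suffices to derive a contradiction from $g(L)=O(L^{-C})$. Fix $L$ for now, and write $\bar g=|S|\,g(L)$.

*Types of prefixes.* Let $p=uv$ with $|v|=L$. On an input $pz$, the distribution of a decoder's state after $u$ does not depend on $z$. Taking a most probable state, and passing to the limit as in Lemma 1, gives a state $j$ with
$$0\le OPT(pz)-M_u(s,j)-B_{vz}(j)\le\bar g\,|pz|\qquad\text{for all }z.$$
Fix one such $j$ for each $p$. The *type* of $p$ is the row $q=M_v(j,\cdot)$, normalized to have maximum zero. Its finite entries have height $O(L)$, so there are $O(L^{r(|S|-1)})$ types.

Put $\phi_q(z)=\max_k[q(k)+B_z(k)]$. Subtracting the inequality for empty $z$ gives
$$|OPT(pz)-OPT(p)-\phi_q(z)|\le\bar g\,|pz|.\tag{7}$$

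*Deleting a factor.* Let $w=pxz$ have length $T$, and suppose $p$ and $px$ have the same type. Take a path of deficit at most 1 that is in the same state after $p$ and after $px$. Repeating its middle part $m\ge0$ times gives a path on $px^mz$. Call its deficit $d_m$.

Apply (7) to the prefixes $p$ and $px$, with suffix $x^mz$. This gives
$$|d_{m+1}-d_m-\chi|\le2\bar g(m+1)T,$$
where $\chi$ is $OPT(px)-OPT(p)$ minus the reward of the middle part. Summing over $m=1,\dots,N$ and using $d_{N+1}\ge0$ and $d_1\le1$, we get
$$-\chi\le\frac1N+2\bar gT(N+1).$$
The case $m=0$ then yields
$$d_0\le d_1+\frac1N+2\bar gT(N+2).\tag{8}$$

*Shortening a near tie.* Let $y$ have deficit at most $\varepsilon\le1$ on a word $w$ of large length $T$, and let $y^*$ be an optimal path. Label each time $t\in[L,T]$ with the type of its prefix and the pair $(y_t,y^*_t)$.

We can choose $L=\Theta(T^{1/(r|S|)})$ so that some label occurs three times. For this $L$ we have $\bar g=O(T^{-2r-3})$. With $N=T^{r+1}$, the increase allowed by (8) is at most $c_2T^{-r-1}$ for a constant $c_2$.

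Cut at the three occurrences to write $w=pxx'z$. Deleting $x$, $x'$ or $xx'$ leaves both paths valid. Let $\Phi$ denote the reward of the shortened $y^*$ minus that of the shortened $y$. Since rewards are additive,
$$\Phi(pxx'z)=\Phi(pxz)+\Phi(px'z)-\Phi(pz).$$
The left side is the deficit of $y$. By (8), each term on the right is a difference of two deficits on a shorter word, each at most $\varepsilon+c_2T^{-r-1}$.

*Conclusion.* Fix a large $H$, start from any deficit at most $H^{-r}$, and repeat this reduction until all words have length at most $H$. Lengths strictly decrease along each branch. Hence every deficit encountered is at most
$$H^{-r}+\sum_{T>H}c_2T^{-r-1}=O(H^{-r}),$$
which is below 1, as the reduction requires.

So all deficits at most $H^{-r}$ lie in $V(O(H),O(H^{-r}))$. For large $H$, this contradicts Lemma 5. ∎
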